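# ON THE BEST EXPONENTIAL BOUNDS FOR POSTERIOR PROBABILITIES IN HÖLDER AND SMOOTH PARAMETRIC FAMILIES

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Consider independent observations $X_1,X_2,\dots$ with a common distribution $P_\theta$, where $\theta$ ranges over a Borel set $\Theta\subset R^k$ endowed with a prior $\mu$. Write $P_{\theta,n}$ for the law of the first $n$ observations and $F_n(C)$ for the posterior probability of a Borel set $C$ with $\mu(C)>0$. Schwartz [1] gave conditions under which $F_n(C)$ decreases exponentially. Le Cam [2, Theorem 1] obtained the locally uniform inequality

$$P_{\theta,n}\{F_n(C)\ge\gamma^n\}\le K\gamma^n,\qquad \theta\in V,\ n\ge1,\tag{1}$$

for some $\gamma<1$ and some neighborhood $V$ of an interior point $\theta_0$. He assumed a continuous positive prior density, a Lipschitz condition in Hellinger distance near $\theta_0$, and a uniformly consistent test of $\theta_0$ against $C$.

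Our purpose is to find how small $\gamma$ can be. We measure regularity by an index $\kappa=sq$, meaning that a $q$-th root of the density $p_\theta$ is of Hölder class $s$ as a map into $L^q$. The prior is required to dominate a multiple of Lebesgue measure on the set where this holds. Le Cam's assumptions give $\kappa=2$. There are two answers.

First, suppose that $\Theta$ is a convex body, or a finite disjoint union of such, and that $\kappa$ can be taken arbitrarily large. Let $S$ be the support of $\mu$ restricted to $C$, and put

$$\Gamma(\theta)=\sup_{t\in S}\ \inf_\lambda\Big[\int_{\{p_\theta p_t>0\}}\exp\Big\{\int\log\frac{p_t}{p_u}\,\lambda(du)\Big\}dP_\theta\Big]^{1/(1+|\lambda|)},\tag{2}$$

where $\lambda$ runs over the finite nonnegative measures on $\Theta$ and $|\lambda|$ is the total mass. Then, for any set $V\subset\Theta$, inequality (1) holds for every $\gamma>\sup_V\Gamma$ and for no $\gamma<\sup_V\Gamma$ (Theorem 3). We assume no moments of the log likelihood ratios, no common support and no identifiability.

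Second, suppose only that some index $\kappa>0$ is available on a convex body $U\subset\Theta$. On the exponential scale, the Chernoff bound of order $\alpha$, which would be available if the prior had an atom at $\theta$, then holds locally uniformly in $U$ for $\alpha<\kappa/(\kappa+k)$. For $0<d<k$, it holds for $\alpha<\kappa/(\kappa+k-d)$ outside a set of $d$-dimensional Hausdorff measure zero (Theorem 1). This contains Le Cam's theorem. For every $\kappa$ and $d$ there are families in which the bound is attained, and in which the conclusion of Theorem 3 fails (Theorem 2). Thus for finite $\kappa$ the bound is optimal over the class, though not for each family.

The concentration inequalities of [3]–[7] reach shrinking neighborhoods and, in part, infinite dimensional models, but they do not determine the constant in the exponent. Barron [8] and Xing and Ranneby [9] characterize the existence of some exponential rate under a Kullback–Leibler support condition. The almost sure exponent of $F_n(C)$, studied for instance in [10], describes typical samples and not the probability in (1).

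Exact exponents for such probabilities go back to Chernoff [11]. They are known for various estimators [12], [13], and for expected posteriors in one-parameter exponential families [14]. The closest predecessor of (2) known to us is due to Choirat and Seri [15]. For a finite parameter set, under moment and steepness conditions, they express the error exponents of maximum likelihood and Bayes estimates through Hellinger transforms with negative exponents. With a continuous prior, one must also control the denominator of Bayes' formula on exponentially rare samples, and this is our main task.

Section II collects the tools. Section III bounds the marginal density from below. Section IV treats a finite index, and Section V establishes (2).

## II. Hellinger transforms and polynomials

We assume that $t\mapsto P_t(A)$ is measurable for each event $A$. The letter $K$ denotes constants which may change from line to line and never depend on $n$. A convex body is a compact convex set with nonempty interior. We write $|B|$ for the volume of $B$ and $\operatorname{av}_B$ for the Lebesgue average over $B$.

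Put $P_{C,n}=\mu(C)^{-1}\int_CP_{t,n}\,\mu(dt)$ and

$$\beta(\theta,\alpha)=\limsup_n\Big[\int(dP_{C,n})^\alpha(dP_{\theta,n})^{1-\alpha}\Big]^{1/n},\qquad0<\alpha<1 .$$

By Hölder's inequality, $\beta(\theta,\cdot)$ is at most one and convex, hence continuous. The first lemma shows that this rate is stable under perturbation of $P_\theta$.

**Lemma 1.** *Let $P$ be a probability measure with density $p$ relative to a $\sigma$-finite measure $m$, and suppose that $\int(dP_{C,j})^\alpha(dP^{\otimes j})^{1-\alpha}\le K\rho^j$ for all $j\ge0$. Let $g_\theta(x)\ge0$ be jointly measurable, with $\int(g_\theta-p)^+dm\le\eta$ for all $\theta$. If $\nu$ is a probability measure and $R$ has density $\int\prod_{i\le n}g_\theta(x_i)\,\nu(d\theta)$, then*

$$\int(dP_{C,n})^\alpha(dR)^{1-\alpha}\le K(\rho+\eta^{1-\alpha})^n .$$

*Proof.* Bound $g_\theta$ by $p+(g_\theta-p)^+$ and expand the product. This gives $R\le\sum_IR_I$, where $I\subset\{1,\dots,n\}$ is the set of coordinates at which $(g_\theta-p)^+$ is chosen.

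On the coordinates outside $I$, the marginal of $P_{C,n}$ is $P_{C,n-\#I}$, and that of $R_I$ is at most $\eta^{\#I}P^{\otimes(n-\#I)}$. Passing to marginals can only increase a Hellinger transform [2, Lemma 1]. Hence
$$\int(dP_{C,n})^\alpha(dR_I)^{1-\alpha}\le K\rho^{\,n-\#I}\eta^{(1-\alpha)\#I}.$$
Now sum over $I$, using the subadditivity of $y\mapsto y^{1-\alpha}$. ∎

In particular $|\beta(\theta,\alpha)-\beta(\theta',\alpha)|\le\|P_\theta-P_{\theta'}\|^{1-\alpha}$, the norm being that of $L^1$.

The next two lemmas are known. Write $I(Q,P)=\int\log(dQ/dP)\,dQ$.

**Lemma 2.** *If $I(Q,P)<\infty$ and $Q^{\otimes n}(A_n)\to1$, then $\liminf P^{\otimes n}(A_n)^{1/n}\ge e^{-I(Q,P)}$.*

*Proof.* Intersect $A_n$ with the set where $\sum_i\log(dQ/dP)(x_i)\le n[I(Q,P)+\varepsilon]$. The $Q^{\otimes n}$-probability of the intersection tends to one, and on it $dP^{\otimes n}\ge e^{-n[I(Q,P)+\varepsilon]}dQ^{\otimes n}$. ∎

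**Lemma 3.** *Let $T$ denote real polynomials of degree at most $\ell$ on $R^k$.*

(i) *If $B$ is a convex body and $E\subset B$ has positive volume, then*
$$\sup_B|T|\le(4k|B|/|E|)^\ell\sup_E|T|.$$
*In particular $\sup_B|T|^q\le2(8k)^{\ell q}\operatorname{av}_B|T|^q$.*

(ii) *Every nonempty compact set $A$ contains points $t_1,\dots,t_J$, with $J\le(\ell+1)^k$, such that $\sup_A|T|\le\sum_j|T(t_j)|$ for all $T$.*

*Proof.* The first inequality is the theorem of Brudnyi and Ganzburg [16]. The second follows with $E=\{|T|^q\le2\operatorname{av}_B|T|^q\}$.

Part (ii) is Fekete's construction. Take a basis $T_1,\dots,T_J$ of the restrictions to $A$, and points maximizing $|\det T_i(t_j)|$. By Cramer's rule, the Lagrange interpolation functions for these points are bounded by one on $A$. ∎

## III. Two inequalities involving the marginal density

Let $U\subset\Theta$ be a convex body and let $\kappa>0$. We use the following assumption.

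**(A$_\kappa$)** *On $U$ the prior dominates a positive multiple of Lebesgue measure. There are numbers $q\ge1$ and $s>0$ with $sq=\kappa$, a $\sigma$-finite measure $m$, and real functions $f_t\in L^q(m)$, $t\in U$, such that $p_t=|f_t|^q$ is a density of $P_t$ and $t\mapsto f_t$ is of Hölder class $s$.*

Here $\ell$ is the largest integer strictly less than $s$. Hölder class $s$ means that the derivatives in $L^q$ of order at most $\ell$ are continuous on $U$, and that those of order $\ell$ satisfy a Hölder condition with exponent $s-\ell$. The choice of $m$ is immaterial, since a change of dominating measure multiplies all the $f_t$ by one function. Conditions on $q$-th roots of densities are familiar from [4]. Assumptions (A1)–(A3) of [2] imply (A$_2$) on a ball about $\theta_0$, with $s=1$ and $q=2$.

The Taylor polynomial $T_\theta(t)$ of degree $\ell$ at $\theta$ satisfies

$$\|f_t-T_\theta(t)\|_q\le K|t-\theta|^s,\qquad\theta,t\in U.\tag{3}$$

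The function $f_\theta$ and the coefficients of $T_\theta$ depend continuously on $\theta$ in $L^q$. They therefore have jointly measurable versions, which we fix. Put $p_{t,n}(x)=\prod_ip_t(x_i)$ and $B(\theta,\delta)=\{t\in U:|t-\theta|\le\delta\}$. By convexity, $|B(\theta,\delta)|\ge\delta^k/K$ for $\delta\le1$.

For $\theta\in U$, the measure $P_{\theta,n}$ is a norm limit of averages over small balls. It is thus dominated by the marginal law $P_{\Theta,n}$, and $F_n(C)$ is determined $P_{\theta,n}$-almost surely. Let $D_n$ be the density of the part of $P_{\Theta,n}$ which is absolutely continuous relative to $m^{\otimes n}$. Then $F_n(C)D_n$ is the density of the corresponding part of $\mu(C)P_{C,n}$, and we may take $D_n\ge K^{-1}\int_Up_{t,n}\,dt$ everywhere. No domination is needed outside $U$.

For $0\le d<k$ we consider probability measures $\nu$ on $U$ such that

$$\nu(B(t,\delta))\le M\delta^d,\qquad t\in U,\ \delta>0.\tag{4}$$

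A point mass satisfies (4) with $d=0$ and $M=1$.

In [2] the marginal density is bounded below by integrating over an exponentially small cube chosen in advance. We keep the idea of a very small neighborhood, but let the sample determine its radius.

**Proposition 1.** *Assume (A$_\kappa$). Let $0\le d<k$ and $b>(k-d)/\kappa$. There are constants $K,n_0$ and, for each $n\ge n_0$, a jointly measurable function $w_\theta(x)\in[1,\infty]$ such that*

$$\int(w_\theta^v-1)\,dP_\theta\le Ke^{-(1-v)\sqrt n},\qquad\theta\in U,\ 0<v<1,\tag{5}$$

*and such that, for every $\nu$ satisfying (4),*

$$\int\prod_{i=1}^np_\theta(x_i)\,w_\theta(x_i)^{-b}\,\nu(d\theta)\le Me^{K\sqrt n}D_n(x).\tag{6}$$

*Proof.* Choose $0<\kappa'<\kappa$ and $\varepsilon>0$ with $\varepsilon+(k-d+\varepsilon)/\kappa'\le b$. Let $G_\theta$ be the sum of the absolute values of the nonconstant coefficients of $T_\theta$, expanded in powers of $t-\theta$. Define

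$$Y_\theta=\frac1{p_\theta}\Big[G_\theta^q+\sum_{j\ge0}2^{j\kappa'}\operatorname{av}_{t\in B(\theta,2^{-j})}|f_t-T_\theta(t)|^q\Big],$$

with $Y_\theta=\infty$ where $p_\theta=0$. By (3), $\int Y_\theta\,dP_\theta\le K$ uniformly in $\theta$. Put $N=e^{\sqrt n}$. Let $w_\theta=Y_\theta$ where $Y_\theta>N$, and $w_\theta=1$ elsewhere. Then $w_\theta^v-1\le N^{v-1}Y_\theta$, which gives (5).

Fix $\theta$ and $x=(x_1,\dots,x_n)$ such that $W=\prod_iw_\theta(x_i)$ is finite. Let $\delta$ be the largest number of the form $2^{-j}$ with $\delta\le N^{-2}$ and $\delta^{\kappa'}\le(N^2W)^{-1}$. Then

$$W^{-1/\kappa'}\le e^{K\sqrt n}\,\delta.\tag{7}$$

On $B=B(\theta,\delta)$ consider the functions
$$\xi_i(t)=f_t(x_i)/f_\theta(x_i),\qquad\tau_i(t)=T_\theta(t)(x_i)/f_\theta(x_i).$$
Since $Y_\theta(x_i)\le NW$, we have $\operatorname{av}_B|\xi_i-\tau_i|^q\le\delta^{\kappa'}Y_\theta(x_i)\le1/N$. Each of the inequalities

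$$|\xi_i-\tau_i|\le r_n:=(4n/N)^{1/q},\qquad|\tau_i|>\tfrac12(16kn)^{-\ell}$$

fails on at most a fraction $1/(4n)$ of $B$. For the first this is Markov's inequality. For the second it follows from Lemma 3(i), because $\tau_i(\theta)=1$. So all $2n$ inequalities hold on at least half of $B$.

Let $t$ be a point where they hold. If $Y_\theta(x_i)\le N$, then $|\tau_i(t)-1|\le\delta N^{1/q}\le1/N$. The product of $|\xi_i(t)|^q$ over these indices is therefore at least $(1-N^{-1}-r_n)^{qn}$, which exceeds $1/2$ for large $n$. If $Y_\theta(x_i)>N$, then for large $n$

$$|\xi_i(t)|^q\ge\big[\tfrac12(16kn)^{-\ell}-r_n\big]^q\ge N^{-\varepsilon}\ge w_\theta(x_i)^{-\varepsilon}.$$

In both cases the required size of $n$ depends only on $k,\ell,q,\varepsilon$. It follows that

$$\int_Bp_{t,n}(x)\,dt\ge K^{-1}\delta^k\,p_{\theta,n}(x)\,W^{-\varepsilon}.$$

Together with (7) and the choice of $\kappa'$ and $\varepsilon$, this yields

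$$p_{\theta,n}W^{-b}\le e^{K\sqrt n}\delta^{k-d+\varepsilon}p_{\theta,n}W^{-\varepsilon}\le e^{K\sqrt n}\sum_{j\ge0}2^{j(d-\varepsilon)}\int_{B(\theta,2^{-j})}p_{t,n}\,dt .$$

The inequality between the extreme terms is trivial when $W=\infty$. Integrate it with respect to $\nu$. By Fubini's theorem and (4), the $j$-th term of the sum contributes at most $M2^{-j\varepsilon}\int_Up_{t,n}\,dt$. This proves (6). ∎

**Corollary.** *Assume (A$_\kappa$) and let $0<a<\kappa/k$. For $n\ge n_0$ and all $\theta\in U$,*

$$\int(p_{\theta,n}/D_n)^a\,dP_{\theta,n}\le e^{K\sqrt n}.\tag{8}$$

*Proof.* Take $d=0$, $k/\kappa<b<1/a$, and $\nu$ the point mass at $\theta$. Then $p_{\theta,n}/D_n\le e^{K\sqrt n}W^b$. By (5), the expectation of $W^{ab}$ is at most $(1+Ke^{-(1-ab)\sqrt n})^n$, which is bounded. ∎

For the second inequality put

$$\alpha_d=\frac{\kappa}{\kappa+k-d}.$$

**Proposition 2.** *Assume (A$_\kappa$). Let $0\le d<k$, $0<\alpha<\alpha_d$, $\theta_0\in U$ and $\rho>\beta(\theta_0,\alpha)$. There are a relatively open neighborhood $V$ of $\theta_0$ in $U$ and constants $K,n_0$ such that*

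$$\int E_\theta[F_n(C)^\alpha]\,\nu(d\theta)\le KM^\alpha\rho^n$$

*for all $n\ge n_0$ and all probability measures $\nu$ on $V$ satisfying (4).*

*Proof.* The number $a=\alpha/(1-\alpha)$ is less than $\kappa/(k-d)$, so we can apply Proposition 1 with some $b<1/a$. Put $g_\theta=p_\theta w_\theta^{ab}$, taken to be zero where $p_\theta=0$. Let $R$ be the measure with density $R_n=\int\prod_ig_\theta(x_i)\,\nu(d\theta)$.

We have $p_\theta=(p_\theta w_\theta^{-b})^\alpha g_\theta^{1-\alpha}$ almost everywhere. Hölder's inequality and (6) therefore give

$$\int p_{\theta,n}\,\nu(d\theta)\le M^\alpha e^{K\sqrt n}D_n^\alpha R_n^{1-\alpha}$$

almost everywhere. Multiplying by $F_n(C)^\alpha$ and integrating, we obtain

$$\int E_\theta[F_n(C)^\alpha]\,\nu(d\theta)\le M^\alpha e^{K\sqrt n}\int(dP_{C,n})^\alpha(dR)^{1-\alpha}.$$

Choose $\rho_1>\beta(\theta_0,\alpha)$ and $\eta>0$ with $\rho_1+\eta^{1-\alpha}<\rho$. Let $V=\{\theta\in U:\|P_\theta-P_{\theta_0}\|<\eta/2\}$. By (5), for large $n$ we have $\int(g_\theta-p_{\theta_0})^+dm\le\eta$ throughout $V$. Lemma 1 then bounds the last integral by $K(\rho_1+\eta^{1-\alpha})^n$, and the assertion follows. ∎

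## IV. Families with a finite index

For $0\le d<k$ and $0<\gamma<1$ define

$$\Psi_d(\theta,\gamma)=\inf_{0<\alpha<\alpha_d}\gamma^{-\alpha}\beta(\theta,\alpha).$$

**Theorem 1.** *Let (A$_\kappa$) hold on $U$ for some $\kappa>0$, and let $C$ be any Borel set with $\mu(C)>0$.*

(a) *If $\theta_0\in U$, $0<\gamma<1$ and $\rho>\Psi_0(\theta_0,\gamma)$, there are a neighborhood $V$ of $\theta_0$ in $U$ and a constant $K$ such that*
$$P_{\theta,n}\{F_n(C)\ge\gamma^n\}\le K\rho^n,\qquad\theta\in V,\ n\ge1 .$$
*In particular, (1) holds near $\theta_0$ whenever $\gamma>\inf_{0<\alpha<\alpha_0}\beta(\theta_0,\alpha)^{1/(1+\alpha)}$.*

(b) *Let $0<d<k$. For all $\theta\in U$ outside a set of $d$-dimensional Hausdorff measure zero, and all $\gamma\in(0,1)$,*
$$\limsup_nP_{\theta,n}\{F_n(C)\ge\gamma^n\}^{1/n}\le\Psi_d(\theta,\gamma).$$

*Proof.* The probability in question is at most $\gamma^{-\alpha n}E_\theta[F_n(C)^\alpha]$. Part (a) follows from Proposition 2 applied to point masses, after enlarging $K$ to cover $n<n_0$.

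For (b), by continuity of $\beta$ in $\alpha$, it suffices to show that for each rational $\alpha<\alpha_d$ the set

$$E=\{\theta\in U:\limsup_n(E_\theta[F_n(C)^\alpha])^{1/n}>\beta(\theta,\alpha)\}$$

has $d$-dimensional measure zero. This set is Borel, since $\beta$ and the expectations are continuous in $\theta$. If it had positive measure, Frostman's lemma [17, Theorem 8.8] would provide a probability measure $\nu$ on $E$ satisfying (4) for some $M$.

For a rational $\rho$, cover $\{\theta\in U:\beta(\theta,\alpha)<\rho\}$ by countably many of the neighborhoods $V$ of Proposition 2. When $\nu(V)>0$, apply that proposition to $\nu$ conditioned on $V$. It shows that $\sum_nn^{-2}\rho^{-n}E_\theta[F_n(C)^\alpha]$ is $\nu$-integrable over $V$. Hence the upper limit in the definition of $E$ is at most $\rho$ at $\nu$-almost every point where $\beta(\theta,\alpha)<\rho$. Since this holds for every rational $\rho$, we get $\nu(E)=0$, a contradiction. ∎

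**Remark 1.** Under (A$_\kappa$), inequality (1) holds near $\theta_0$ for some $\gamma<1$ if and only if $\beta(\theta_0,\frac12)<1$. This is an analogue of Barron's criterion [8]. For sufficiency, convexity gives $\beta(\theta_0,\alpha)<1$ for all $\alpha$, and (a) applies. For necessity, the set $A_n=\{F_n(C)<\gamma^n\}$ satisfies $\mu(C)P_{C,n}(A_n)\le\gamma^n$, and the affinity of $P_{C,n}$ and $P_{\theta_0,n}$ is at most $P_{C,n}(A_n)^{1/2}+P_{\theta_0,n}(A_n^c)^{1/2}$.

A uniformly consistent test implies $\beta(\theta_0,\frac12)<1$ by [2, Proposition 3]. So Theorem 1 of [2] is a special case of (a).

**Remark 2.** Remark 2 of [2] suggests replacing the Lipschitz condition by uniform convergence of $I(P_\theta,P_t)$ to zero as $t\to\theta$. This is not enough for (1).

Take the uniform prior on $[-1,1]\cup C$, with $C=[2,3]$, and put $c_j=j^{-3}/8$. For $j\ge1$ let
$$p_t(j)=c_j\big[(1-2^j|t|)^++2^{-j}\big]\quad(|t|\le1),\qquad p_t(j)=Q(j)=3c_j\quad(t\in C),$$
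and place the remaining mass at $0$. The series for $I(P_\theta,P_t)$ converges uniformly on $[-1,1]^2$, so its sum is uniformly continuous. Also $P_0\ne Q$, so a uniformly consistent test exists.

However, $p_t\le2Q$ for all $t$, and $\int_{-1}^1p_t(j)\,dt=2^{-j}Q(j)$ for $j\ge 1$. Therefore $X_1=n$ forces $F_n(C)\ge1/2$, and under $P_0$ this has probability at least $n^{-3}/8$.

We now show that both parts of Theorem 1 are attained.

**Theorem 2.** *Let $s>0$, $q\ge1$, $\kappa=sq$, $0\le d<k$ and $0<\varepsilon<1$. Let $P\ne Q$ be probability measures on a finite set, and put $h(\alpha)=\int(dQ)^\alpha(dP)^{1-\alpha}$. Let $\Theta$ consist of two disjoint closed cubes $U$ and $C$, with the uniform prior. There are a family $\{P_t\}$ and a compact set $E$ interior to $U$, of positive $d$-dimensional Hausdorff measure, with the following properties.*

(i) *The family satisfies (A$_\kappa$) on $U$ with the given $s,q$. On $C$ it is constant and different from every $P_\theta$, $\theta\in U$.*

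(ii) *$|\beta(\theta,\alpha)-h(\alpha)|\le\varepsilon$ for all $\theta\in U$ and $0<\alpha<1$.*

(iii) *For all $\theta\in E$ and $0<\gamma<1$,*
$$\liminf_nP_{\theta,n}\{F_n(C)\ge\gamma^n\}^{1/n}\ge\Psi_d(\theta,\gamma).$$

*Proof.* Let $E$ be a point if $d=0$, and otherwise a product of $k$ copies of a symmetric self-similar Cantor set of dimension $d/k$. A maximal $2^{-j}$-separated subset $Z_j$ of $E$ has at most $K2^{jd}$ points. Choose $\varphi:R^k\to[0,1]$ equal to one for $|t|\le1$ and to zero for $|t|\ge2$, with both $\varphi$ and $\varphi^q$ infinitely differentiable. The usual construction from $e^{-1/y}$ has this property.

Adjoin to the finite set a point $*$ and the points $(j,z)$, $j\ge1$, $z\in Z_j$. For $t\in U$, let $P_t$ equal $(1-\varepsilon)P$ on the original set, and put

$$p_t(j,z)=c\,j^{-2}2^{-j\kappa}\varphi^q(2^j(t-z)).$$

For $t\in C$ let $P_t=Q'$, where $Q'$ equals $(1-\varepsilon)Q$ on the original set and $Q'(j,z)=c\,j^{-2}/\#Z_j$. In both cases the remaining mass goes to $*$. For given $t$ and $j$, only a bounded number of the $p_t(j,z)$ are nonzero. We can therefore fix $c>0$ so that the mass at $*$ is always at least $\varepsilon/2$.

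The functions $2^{-js}\varphi(2^j(t-z))$ are bounded in Hölder class $s$, uniformly in $j$ and $z$. Bounded overlap and $\sum j^{-2}<\infty$ then show that $t\mapsto(p_t(j,z)^{1/q})_{j,z}$ is of class $s$ in $L^q$ of counting measure. Since $\kappa\ge s$, the same reasoning with $\varphi^q$ shows that $p_t(*)$ is of class $s$. It is bounded away from zero, so its $q$-th root is of class $s$ as well. This proves (i).

Next, $\beta(\theta,\alpha)=\sum_xQ'(x)^\alpha p_\theta(x)^{1-\alpha}$ lies between $(1-\varepsilon)h(\alpha)$ and $(1-\varepsilon)h(\alpha)+\varepsilon$. This proves (ii).

For (iii), fix $\theta\in E$ and a nonempty finite set $A$ on which $p_\theta Q'>0$. Let $\alpha^*$ minimize

$$\psi(\alpha)=\log\Big[\gamma^{-\alpha}\sum_AQ'^{\,\alpha}p_\theta^{1-\alpha}\Big]$$

over $[0,\alpha_d]$. Let $R$ be the probability measure on $A$ proportional to $Q'^{\,\alpha^*}p_\theta^{1-\alpha^*}$, and put

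$$y=\psi'(\alpha^*)=\int\log\frac{Q'}{\gamma p_\theta}\,dR,\qquad y^-=\max(-y,0).$$

Then $I(R,P_\theta)=\alpha^*y-\psi(\alpha^*)$. If $y>0$ then $\alpha^*=0$, and if $y<0$ then $\alpha^*=\alpha_d$. In all cases

$$I(R,P_\theta)+\alpha_d\,y^-=-\psi(\alpha^*).\tag{9}$$

Given $\eta>0$, let $j=j_n$ be the least integer with $2^{j(\kappa+k-d)}\ge e^{n(y^-+3\eta)}$. Choose $z\in Z_j$ within distance $2^{-j}$ of $\theta$. Consider the event

$$X_1=(j,z),\qquad X_2,\dots,X_n\in A,\qquad\sum_{i=2}^n\log\frac{Q'(X_i)}{\gamma p_\theta(X_i)}\ge n(y-\eta).$$

We have $p_\theta(j,z)=cj^{-2}2^{-j\kappa}$. By Lemma 2 and (9), the $n$-th root of the probability of this event has lower limit at least $\exp[\psi(\alpha^*)-3\alpha_d\eta]$.

On the event, the likelihood vanishes at all $t\in U$ with $|t-\theta|>3\cdot2^{-j}$. For the other $t\in U$, and $n$ large, $p_t\le e^\eta p_\theta$ on $A$. Also $Q'(j,z)\ge K^{-1}2^{j(\kappa-d)}p_t(j,z)$ for $t\in U$. Consequently

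$$\frac{F_n(C)}{1-F_n(C)}\ge K^{-1}2^{j(\kappa+k-d)}\gamma^ne^{n(y-2\eta)}\ge K^{-1}\gamma^ne^{n\eta},$$

so that $F_n(C)\ge\gamma^n$ for large $n$.

Finally let $\eta\to0$, and let $A$ increase to $\{p_\theta Q'>0\}$. The terms of the series for $\beta$ are bounded by $Q'+p_\theta$, so the series converges uniformly in $\alpha$. Hence $e^{\psi(\alpha^*)}\to\Psi_d(\theta,\gamma)$. ∎

**Remark 3.** Take $Q$ uniform on two points and $P$ concentrated on one of them, so that $h(\alpha)=2^{-\alpha}$. Let $1/2<\gamma<1$ and $\alpha_d<\alpha<1$. For small $\varepsilon$ we then have $\Psi_d(\theta,\gamma)>\gamma^{-\alpha}\beta(\theta,\alpha)$. So the range of $\alpha$ in Theorem 1 cannot be enlarged for any $d$. With $s=1$ and $q=2$, these families satisfy all the hypotheses of Le Cam's theorem.

## V. The exact speed in smooth families

We now impose a stronger assumption.

**(B)** *$\Theta$ is the union of finitely many disjoint convex bodies, on each of which (A$_\kappa$) holds for arbitrarily large $\kappa$.*

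The smoothness requirement is met, with $q=1$, whenever $t\mapsto P_t$ is infinitely differentiable in total variation norm. Examples are Cauchy shifts, finite normal mixtures with variances bounded away from zero, and shifts of an infinitely differentiable density with compact support. In the last example, $I(P_\theta,P_t)=\infty$ for all $t\ne\theta$. Double exponential shifts also qualify, with $s=1$ and $q$ arbitrary.

**Lemma 4.** *Under (B), the densities can be chosen so that $t\mapsto p_t(x)$ is continuous for every $x$.*

*Proof.* We use a variant of Kolmogorov's argument on each body $U$, with $\kappa>k$. Let $Z_j$ be a maximal $2^{-j}$-separated subset of $U$. Take a continuous partition of unity $\chi_{j,z}$, $z\in Z_j$, with $\chi_{j,z}$ vanishing outside $B(z,2^{1-j})$. Put $g_j(t)=\sum_z\chi_{j,z}(t)T_z(t)$. By (3), $g_j(t)\to f_t$ in $L^q$ for each $t$.

The difference $g_{j+1}(t)-g_j(t)$ is a convex combination of terms $T_{z'}(t)-T_z(t)$, with $t\in B(z,2^{1-j})$ and $|z-z'|\le3\cdot2^{-j}$. There are at most $K2^{jk}$ such pairs $(z,z')$ in all. Lemma 3(i) and (3) give

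$$\int\sup_t|g_{j+1}-g_j|^q\,dm\le K\sum_{(z,z')}\operatorname{av}_{B(z,2^{1-j})}\|T_{z'}-T_z\|_q^q\le K2^{j(k-\kappa)}.$$

So $g_j$ converges uniformly in $t$ for almost every $x$. Let $p_t=|\lim_jg_j(t)|^q$ for those $x$, and $p_t=0$ for the others. ∎

With these versions we may take $D_n=\int p_{t,n}\,\mu(dt)$ and $F_n(C)D_n=\int_Cp_{t,n}\,\mu(dt)$. For a finite nonnegative measure $\lambda$ on $\Theta$ put

$$H(\theta,t,\lambda)=\int_{\{p_\theta p_t>0\}}\exp\Big\{\int\log\frac{p_t}{p_u}\,\lambda(du)\Big\}dP_\theta\in[0,\infty].$$

The inner integral is defined in $(-\infty,\infty]$, because $p_u(x)$ is bounded in $u$. Recall that $S$ is the support of $\mu$ restricted to $C$, and let

$$\Phi(\theta,\gamma)=\sup_{t\in S}\inf_\lambda\gamma^{-|\lambda|}H(\theta,t,\lambda).$$

This function is nonincreasing in $\gamma$, and the choice $\lambda=0$ shows that it is at most one.

The lower bound will use a duality lemma. Fix $\theta$ and $t$. Let $A_j$ be the set of $x$ such that $p_\theta p_t>0$, $p_u\le jp_t$ for all $u$, and $p_u\ge p_t/2$ whenever $|u-t|\le1/j$. By Lemma 4, these sets are measurable and increase to $\{p_\theta p_t>0\}$.

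Let $\mathcal Q$ be the convex set of probability measures which are carried by some $A_j$ and have a bounded density relative to $P_\theta$. For $Q\in\mathcal Q$ put $L(Q,u)=\int\log(p_u/p_t)\,dQ\in[-\infty,\infty)$.

**Lemma 5.** *Let $0<\gamma<\gamma''<1$ and $r=-\log\gamma$. Suppose that $\inf_\lambda(\gamma'')^{-|\lambda|}H(\theta,t,\lambda)>e^{-y}$ for a real number $y$. Then some $Q\in\mathcal Q$ satisfies $I(Q,P_\theta)<y$ and $\sup_uL(Q,u)<r$.*

*Proof.* The hypothesis for $\lambda=0$ shows that $\mathcal Q$ is not empty. Consider pairs $(v,z)$, where $v$ is a continuous function on $\Theta$ and $z$ is real. The pairs for which some $Q\in\mathcal Q$ has $L(Q,\cdot)\le v$ and $I(Q,P_\theta)\le z$ form a nonempty convex set.

If the lemma were false, this set would be disjoint from the open convex set $\{\max v<r,\ z<y\}$. The Hahn–Banach theorem would then give a measure $\lambda$ and a number $\tau$, not both zero, separating the two sets. Both are nonnegative, since the open set is stable under decreasing $v$ or $z$. Thus $\int v\,d\lambda+\tau z\ge r|\lambda|+\tau y$ on the first set.

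The continuous functions $u\mapsto\int\max[\log(p_u/p_t),-i]\,dQ$ decrease to $L(Q,u)$ as $i\to\infty$. Writing $g=\int\log(p_u/p_t)\,\lambda(du)$, we obtain

$$\int g\,dQ+\tau I(Q,P_\theta)\ge r|\lambda|+\tau y,\qquad Q\in\mathcal Q.\tag{10}$$

If $\tau=0$, then $\lambda\ne0$, and (10) gives $g\ge r|\lambda|$ almost everywhere on $\{p_\theta p_t>0\}$. Hence $H(\theta,t,c\lambda)\le\gamma^{c|\lambda|}$ for all $c>0$. This contradicts the hypothesis as $c\to\infty$.

If $\tau>0$, normalize to $\tau=1$. Let $c_j=\int_{A_j}\min(e^{-g},j)\,dP_\theta$, which is positive for large $j$. Apply (10) to
$$dQ=c_j^{-1}1_{A_j}\min(e^{-g},j)\,dP_\theta.$$
The left side is at most $-\log c_j$. Since $c_j$ increases to $H(\theta,t,\lambda)$, we find $H(\theta,t,\lambda)\le\gamma^{|\lambda|}e^{-y}$, again a contradiction. ∎

**Theorem 3.** *Assume (B). Let $C$ be any Borel set with $\mu(C)>0$, and let $0<\gamma'<\gamma<\gamma''<1$.*

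(a) *For each $\varepsilon>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $\theta\in\Theta$,*
$$P_{\theta,n}\{F_n(C)\ge\gamma^n\}\le[\Phi(\theta,\gamma')+\varepsilon]^n .$$

(b) *For each $\theta\in\Theta$,*
$$\liminf_nP_{\theta,n}\{F_n(C)\ge\gamma^n\}^{1/n}\ge\Phi(\theta,\gamma'').$$

(c) *The $n$-th root in (b) converges to $\Phi(\theta,\gamma)$ whenever $\Phi(\theta,\cdot)$ is continuous at $\gamma$, hence for all but countably many $\gamma$. For any nonempty $V\subset\Theta$, with $\Gamma$ given by (2), inequality (1) holds for some $K$ if $\gamma>\sup_V\Gamma$, and for no $K$ if $\gamma<\sup_V\Gamma$.*

*Proof of (a).* Choose $\eta>0$ with $\gamma e^{-2\eta}\ge\gamma'$ and $e^{k\eta}\le1+\varepsilon/2$. Then choose $\kappa$ so large that, with $a=\kappa/(2k)$,

$$e^{(k-a)\eta}<\varepsilon/2,\qquad e^{-\kappa\eta}/\gamma'<\varepsilon/2 .$$

On each body we use an index at least equal to $\kappa$, so that (8) holds throughout $\Theta$. Put $e_n=e^{K\sqrt n-an\eta}$ and

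$$\Omega=\{0<p_{\theta,n}\le e^{n\eta}D_n\}.$$

By (8), $P_{\theta,n}(\Omega^c)\le e_n$. All constants below are independent of $\theta$.

We first show that for each $t\in S$

$$P_{\theta,n}\big(\Omega\cap\{p_{t,n}\ge\gamma^ne^{-n\eta}D_n\}\big)\le\Phi(\theta,\gamma')^n+e_n.\tag{11}$$

On this event $p_{t,n}>0$, so its probability is at most $H(\theta,t,0)^n$. For $\lambda\ne0$, form the geometric mean
$$G=\exp\Big\{|\lambda|^{-1}\int\log p_{u,n}\,\lambda(du)\Big\}.$$
Jensen's inequality and (8) give $\int_{\{D_n>0\}}G^{1+a}D_n^{-a}\,dm^{\otimes n}\le e^{K\sqrt n}$, whatever $\lambda$ may be.

On $\Omega\cap\{G>e^{n\eta}D_n\}$ we have $p_{\theta,n}\le G\le e^{-an\eta}G^{1+a}D_n^{-a}$. So this set has probability at most $e_n$. On the rest of the event in (11), we have $p_{t,n}\ge(\gamma')^nG$ and $p_{t,n}>0$. The variable $(p_{t,n}/G)^{|\lambda|}1_{\{p_{t,n}>0\}}$ has expectation $H(\theta,t,\lambda)^n$. By Markov's inequality, this part has probability at most $[(\gamma')^{-|\lambda|}H(\theta,t,\lambda)]^n$. Taking the infimum over $\lambda$ proves (11).

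Next we replace $C$ by a finite set. Let $\delta=e^{-n\eta}$. Cover $S$ by at most $K\delta^{-k}$ nonempty compact cells $S\cap B(z,\delta)$, each within one body. On such a cell put

$$\Pi(t)=\prod_iT_z(t)(x_i),\qquad\Delta_t=\Big|\prod_if_t(x_i)-\Pi(t)\Big|.$$

Expanding the product and using (3) with $\|f_t\|_q=1$, we get
$$\|\Delta_t\|_q\le(1+K\delta^s)^n-1\le Kn\delta^s.$$
The polynomial $\Pi$ has degree at most $n\ell$. By Lemma 3(ii), the cell contains points $t_1,\dots,t_J$, independent of the sample and with $J\le(n\ell+1)^k$, such that for each $t$ in the cell

$$p_{t,n}^{1/q}\le\Delta_t+\sum_j\big(p_{t_j,n}^{1/q}+\Delta_{t_j}\big)\quad\text{almost everywhere}.$$

Raise this to the power $q$ and integrate over $C$ with respect to $\mu$, assigning each $t$ to the first cell which contains it. For $n\ge2$ we obtain a finite set $S_n\subset S$ and a function $\Xi_n\ge0$ such that, almost everywhere,

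$$F_n(C)D_n\le n^K\Big[\max_{t\in S_n}p_{t,n}+\Xi_n\Big],$$

where $\#S_n\le n^Ke^{kn\eta}$ and $\int\Xi_n\,dm^{\otimes n}\le n^Ke^{-\kappa n\eta}$.

Let $n$ be so large that $2n^K\le e^{n\eta}$. On $\Omega\cap\{F_n(C)\ge\gamma^n\}$, either the event in (11) occurs for some $t\in S_n$, or $\Xi_n\ge\gamma^ne^{-n\eta}D_n$. In the second case $p_{\theta,n}\le(\gamma')^{-n}\Xi_n$. Therefore

$$P_{\theta,n}\{F_n(C)\ge\gamma^n\}\le n^Ke^{kn\eta}\big[\Phi(\theta,\gamma')^n+2e_n\big]+n^K(e^{-\kappa\eta}/\gamma')^n .$$

By the choice of $\eta$ and $\kappa$, the right side is at most $e^{K\sqrt n}[\Phi(\theta,\gamma')+\varepsilon/2]^n$. Since $\Phi\le1$, this gives (a), with $n_0$ independent of $\theta$.

*Proof of (b).* We may suppose that $\Phi(\theta,\gamma'')>0$. Take any $y$ with $e^{-y}<\Phi(\theta,\gamma'')$. Some $t\in S$ then satisfies the hypothesis of Lemma 5. Take the measure $Q$ given by that lemma, and $\eta>0$ such that $\sup_uL(Q,u)<r-2\eta$.

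We apply Wald's covering argument [18] under $Q$. The functions $\log(p_u/p_t)$ are bounded above on the set $A_j$ which carries $Q$. By continuity and monotone convergence, each point of $\Theta$ has a neighborhood $O$ with
$$\int\sup_{u\in O}\log(p_u/p_t)\,dQ<r-2\eta.$$
Finitely many of these neighborhoods cover $\Theta$. By the definition of $A_j$ and bounded convergence, $t$ also has a neighborhood $O'$ with
$$\int\inf_{u\in O'}\log(p_u/p_t)\,dQ>-\eta.$$

The law of large numbers now shows that, with $Q^{\otimes n}$-probability tending to one,

$$\sup_{u\in\Theta}p_{u,n}\le e^{n(r-2\eta)}p_{t,n},\qquad\inf_{u\in O'}p_{u,n}\ge e^{-n\eta}p_{t,n}>0 .$$

On this event $F_n(C)\ge\mu(C\cap O')\,\gamma^ne^{n\eta}$. Since $t\in S$, we have $\mu(C\cap O')>0$, so $F_n(C)\ge\gamma^n$ for large $n$. By Lemma 2, the lower limit in (b) is at least $e^{-I(Q,P_\theta)}>e^{-y}$. This proves (b).

*Proof of (c).* The convergence follows from (a) and (b) on letting $\gamma'$ and $\gamma''$ tend to $\gamma$.

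If $\sup_V\Gamma<\gamma'<\gamma$, then for each $\theta\in V$ and $t\in S$ some $\lambda$ has $H(\theta,t,\lambda)\le(\gamma')^{1+|\lambda|}$. Hence $\Phi(\theta,\gamma')\le\gamma'$ on $V$, and (a) with $\varepsilon=\gamma-\gamma'$ gives (1).

If $\gamma<\gamma''<\Gamma(\theta)$ for some $\theta\in V$, then some $t\in S$ has $H(\theta,t,\lambda)\ge(\gamma'')^{1+|\lambda|}$ for all $\lambda$. Hence $\Phi(\theta,\gamma'')\ge\gamma''>\gamma$, and (b) rules out (1). ∎

**Remark 4.** A geometric mean of probability densities has integral at most one. Hölder's inequality with $\alpha=|\lambda|/(1+|\lambda|)$ therefore gives

$$\Gamma(\theta)\ge\sup_{t\in S}\ \inf_{0<\alpha<1}\int p_t^\alpha p_\theta^{1-\alpha}\,dm .$$

Equality holds for an exponential family when $\Theta$ is a convex body interior to the natural parameter space. To see this, let $\lambda$ put mass $\alpha/(1-\alpha)$ at $\alpha t+(1-\alpha)\theta$. In that case the best constant in (1) is the supremum of the Chernoff coefficients. For a general family, (2) also takes account of the other parameter values which compete with $t$ in Bayes' formula.

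**Remark 5.** No single finite $\kappa$ can replace the arbitrarily large values required in (B). The families of Theorem 2 satisfy (A$_\kappa$) on both of their cubes. For them, the measure $\lambda$ with mass $\alpha$ at $\theta$ gives $\Phi(\theta,\gamma')\le(\gamma')^{-\alpha}\beta(\theta,\alpha)$. With the choices of Remark 3 and $\gamma'$ close to $\gamma$, the conclusion of Theorem 3(a) would contradict Theorem 2(iii). We do not have a formula for the exact speed in an arbitrary individual family of finite index.
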